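# A SHORT PROOF THAT GUPTA'S SUBSET SELECTION PROCEDURE IS ASYMPTOTICALLY BAYES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary.

Let $\underline X$ be the vector of sample means obtained from $n$ independent observations on each of $k\ge2$ normal populations, with unknown means $\theta_1,\dots,\theta_k$ and known variance $\sigma^2>0$. This sufficient statistic has distribution $N(\underline\theta,h^2I)$, where throughout $h=\sigma n^{-1/2}$. A non-empty set $s\subseteq\{1,\dots,k\}$ of populations with large means is to be selected. For $\underline x\in\mathbb R^k$ and $c>0$ put

(1.1) $\qquad g_i(\underline x)=\max_j x_j-x_i,\qquad G_c(\underline x)=\{i\mid g_i(\underline x)\le c\}.$

The maximum means procedure of Gupta (1965), with constant $d>0$, selects $G_{hd}(\underline X)$.

Simulations by Chernoff and Yahav (1977) and by Gupta and Hsu (1978) indicated that this procedure is nearly Bayes. Miescke (1978) proved a limit theorem to this effect for the priors

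(1.2) $\qquad N(m\underline 1,\ rI+t\,\underline 1\,\underline 1'),\qquad m\in\mathbb R,\quad r>0,\quad t>-r/k,$

where $\underline 1=(1,\dots,1)'$. His result has two parts. As $n\to\infty$, the Bayes rules approach $G_\varepsilon$ for a class of bounded additive losses with tolerance $\varepsilon$ (his Theorem 7), and they approach $G_{hd}$ for a linear loss (his Theorem 8). Bjørnstad (1984) later studied the related question of when the risk of a selection rule tends to the minimum loss. We know of no simpler proof of Miescke's result than the original one.

That proof computes the posterior and then removes $m$ and $t$ by means of a representation lemma and an invariance theorem. The bounded case follows by dominated convergence. The linear case also needs a bound for the expected maximum of normal variables, which takes three further lemmas and relies on a recursion of Chernoff and Yahav (1977) and a lemma of Goel and Rubin (1977).

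Here both parts are obtained from one substitution in Bayes' formula. The prior cancels in the limit, so no invariance theorem is needed. Near a point with a single largest coordinate, $g_i$ is linear, so its increment under centered noise has mean zero and no expected maximum has to be estimated. Section 2 describes the losses. Section 3 gives the proof (Lemma 1 and Theorem 1), which also covers non-normal priors, unbounded losses and data varying with $n$. It then verifies the uniqueness of the Bayes rules for finite $n$, which Miescke asserts in the linear case, and shows that the null sets excluded from the limit theorem have to be excluded.

## 2. Additive and Linear Loss Functions.

For an additive loss $L(\underline\theta,s)=\sum_{i\in s}\ell_i(\underline\theta)$ and sample size $n$, write

$$A_{n,i}(\underline x)=E(\ell_i(\underline\Theta)\mid\underline X=\underline x),$$

where $\underline\Theta$ is the random parameter and its posterior is given by Bayes' formula. A Bayes rule $S_n^*$ chooses at each $\underline x$ a non-empty $s$ minimizing $\sum_{i\in s}A_{n,i}(\underline x)$. Adding a negative term or deleting a positive one lowers this sum. Hence, *if none of the $A_{n,i}(\underline x)$ is zero and at least one is negative, the only minimizer is*

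(2.1) $\qquad S_n^*(\underline x)=\{i\mid A_{n,i}(\underline x)<0\}.$

This observation is standard (cf. Lehmann (1957) and Theorem 2 of Miescke (1978)).

**Definition 1.** For fixed $\varepsilon>0$ and $d>0$ let

(2.2) $\qquad L(\underline\theta,s)=\sum_{i\in s}\ell(g_i(\underline\theta)-\varepsilon),$

(2.3) $\qquad L_n(\underline\theta,s)=\sum_{i\in s}(g_i(\underline\theta)-hd),$

where $\ell$ is continuous, $\ell(u)$ has the sign of $u$, and $|\ell(u)|\le C(1+|u|)$ for some $C$.

In Miescke's Theorem 7, $\ell$ is continuous, bounded, non-decreasing and zero exactly at $0$, so it meets these conditions. The loss in his Theorem 8 is (2.3).

With $\|\cdot\|$ the Euclidean norm, each of the two terms of $g_i$ is 1-Lipschitz. Thus

(2.4) $\qquad |g_i(\underline x+h\underline v)-g_i(\underline x)|\le 2h\|\underline v\|.$

## 3. The Normal Model.

Assume that $\underline\Theta$ has a finite mean and a bounded, continuous, positive density $p$ on $\mathbb R^k$. Every prior (1.2) is of this kind. Let $\underline V\sim N(\underline 0,I)$, and let $\underline x_n\to\underline x$ be any convergent sequence of data points. Miescke treats constant sequences.

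The following lemma is an elementary case of Laplace's method, known in Bayesian statistics as stable estimation (cf. Edwards, Lindman and Savage (1963), and Hartigan (1996) for more general priors).

**Lemma 1.** *If measurable functions $f_n$ converge pointwise to $f$ and satisfy $|f_n(\underline v)|\le K(1+\|\underline v\|)$ for a fixed $K$, then*

(3.1) $\qquad E\big(f_n(h^{-1}(\underline\Theta-\underline x_n))\mid\underline X=\underline x_n\big)\to Ef(\underline V).$

**Proof:** Substituting $\underline\theta=\underline x_n+h\underline v$ in Bayes' formula turns the left side into

$$\frac{E[f_n(\underline V)\,p(\underline x_n+h\underline V)]}{E[p(\underline x_n+h\underline V)]}.$$

Since $p$ is bounded and continuous, dominated convergence gives the limit $p(\underline x)Ef(\underline V)$ for the numerator and $p(\underline x)>0$ for the denominator. ∎

**Theorem 1.** *Let $S_n^*$, $n=1,2,\dots$, be any Bayes rules for the loss in question.*

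(i) *Under the loss* (2.2), *for every $i$,*

(3.2) $\qquad A_{n,i}(\underline x_n)\to\ell(g_i(\underline x)-\varepsilon).$

*If no $g_i(\underline x)$ equals $\varepsilon$, then $S_n^*(\underline x_n)=G_\varepsilon(\underline x_n)$ for all large $n$.*

(ii) *Under the loss* (2.3), *if $\underline x$ has a single largest coordinate, then for every $i$,*

(3.3) $\qquad A_{n,i}(\underline x_n)=g_i(\underline x_n)-hd+o(h),$

*and $S_n^*(\underline x_n)=G_{hd}(\underline x_n)$ for all large $n$.*

*In both parts the excluded points $\underline x$ lie in finitely many hyperplanes.*

**Proof:** (i) Take $f_n(\underline v)=\ell(g_i(\underline x_n+h\underline v)-\varepsilon)$. These functions tend to the constant $\ell(g_i(\underline x)-\varepsilon)$, and they satisfy the bound of Lemma 1 by (2.4) and the growth condition on $\ell$. This proves (3.2).

If no $g_i(\underline x)$ equals $\varepsilon$, the limits in (3.2) are non-zero, and they are negative exactly for $i$ in the non-empty set $G_\varepsilon(\underline x)$. For large $n$ this set equals $S_n^*(\underline x_n)$ by (2.1), and it equals $G_\varepsilon(\underline x_n)$ by continuity of the $g_i$.

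(ii) Let $x_b$ be the largest coordinate of $\underline x$, so that $g_i(\underline y)=y_b-y_i$ for all $\underline y$ near $\underline x$. Take

$$f_n(\underline v)=h^{-1}\big[g_i(\underline x_n+h\underline v)-g_i(\underline x_n)\big].$$

Then $|f_n(\underline v)|\le2\|\underline v\|$ by (2.4), and for each fixed $\underline v$ we have $f_n(\underline v)=v_b-v_i$ once $n$ is large. Lemma 1 yields

$$h^{-1}\big[A_{n,i}(\underline x_n)+hd-g_i(\underline x_n)\big]\to E(V_b-V_i)=0,$$

which is (3.3).

In particular $A_{n,b}(\underline x_n)=-hd+o(h)$ is eventually negative, while $A_{n,i}(\underline x_n)\to g_i(\underline x)>0$ for $i\ne b$. By (2.1), $S_n^*(\underline x_n)=\{b\}$ for large $n$. Since $hd\to0$, also $G_{hd}(\underline x_n)=\{b\}$ for large $n$. ∎

**Remark 1.** Miescke's proof of his Theorem 8 locates the Bayes threshold up to an error $o(h)$, and (3.3) has the same precision. Indeed, under (1.2) the threshold $c_n(\underline x)$ in his formula (3.14) satisfies $A_{n,i}(\underline x)=r(r+h^2)^{-1}(c_n(\underline x)-x_i)$. Taking $i=b$ in (3.3) gives $c_n(\underline x)=\max_jx_j-hd+o(h)$.

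Because the data points may vary with $n$, Theorem 1 also applies to the successive vectors of sample means $\underline X_n$ in a continuing experiment.

**Corollary 1.** *With probability one, for all large $n$, the Bayes rule selects $G_\varepsilon(\underline X_n)$ under* (2.2) *and $G_{hd}(\underline X_n)$ under* (2.3).

**Proof:** Almost surely $\underline X_n\to\underline\Theta$, by the strong law of large numbers, and $\underline\Theta$ avoids the excluded hyperplanes. ∎

Theorem 1 determines the Bayes subset uniquely for large $n$. Miescke's Theorem 8 also calls the Bayes rule unique at each finite $n$. This holds in the usual almost everywhere sense, and is independent of the limit argument.

**Theorem 2.** *For the loss* (2.3), *any non-singular normal prior and any $n$, the Bayes subset is unique at almost every $\underline x$.*

**Proof:** For the prior $N(\underline\nu,\Sigma)$, completing the square gives the posterior $N(\underline\mu,B)$ with $B=(\Sigma^{-1}+h^{-2}I)^{-1}$ and $\underline\mu=B(\Sigma^{-1}\underline\nu+h^{-2}\underline x)$. The map $\underline x\mapsto\underline\mu$ is affine and invertible, so we may work with null sets of $\underline\mu$. With $\underline Z\sim N(\underline 0,B)$,

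$$A_{n,i}=Eg_i(\underline\mu+\underline Z)-hd,\qquad A_{n,i}-A_{n,j}=\mu_j-\mu_i.$$

Increasing $\mu_i$ never increases $g_i(\underline\mu+\underline Z)$, and strictly lowers it on the event $\{g_i(\underline\mu+\underline Z)>0\}$, which has positive probability. Thus $A_{n,i}$ is strictly decreasing in $\mu_i$, and its zero set is null by Fubini's theorem.

Almost everywhere, then, the $A_{n,i}$ are non-zero and distinct. If one of them is negative, (2.1) applies. Otherwise the only minimizer consists of the index of the smallest one. ∎

Miescke excludes ties in the course of proving his Theorem 8. The exclusion of $g_i(\underline x)=\varepsilon$ is not mentioned in his Theorem 7. Neither restriction can be dropped, even under his hypotheses.

**Example 1.** Let $k=2$, take any prior (1.2), and note that $E(V_2-V_1)^+=\pi^{-1/2}$.

(a) In (2.2) let $\ell(u)$ be $u+u^+$ truncated to $[-1,1]$, and let $\underline x=(0,\varepsilon)$. Lemma 1 with $f_n(\underline v)=h^{-1}\ell(g_1(\underline x+h\underline v)-\varepsilon)$ gives $h^{-1}A_{n,1}(\underline x)\to\pi^{-1/2}>0$. The Bayes rules eventually omit population 1, although $G_\varepsilon(\underline x)=\{1,2\}$.

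(b) In (2.3) let $d<\pi^{-1/2}$, and let $\underline x=\underline 0$. Lemma 1 with $f_n=g_i$ gives $h^{-1}A_{n,i}(\underline 0)\to\pi^{-1/2}-d>0$ for $i=1,2$. The Bayes rules eventually select one population only, although $G_{hd}(\underline 0)=\{1,2\}$.
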